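\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}{Proposition}
\newtheorem{lmm}{Lemma}
\theoremstyle{definition}
\newtheorem{dfntn}{Definition}
\newtheorem{rmrk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\eps}{\varepsilon}

\title[Hold-out forecasts without mixing]{Hold-out forecasts for Markov processes without mixing:\\ the valid weights are the renewal sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The hold-out method averages the recent errors of several models and uses these averages to decide which model predicts the next observation. We determine which averages make this safe. If the weights of the past errors form a renewal sequence, a softened hold-out satisfies the oracle inequality of independent data for every stationary process, with no mixing assumption, and it has fast rates for Markov chains under noise conditions. Conversely, if the weight profile is not a renewal function, then no selection rule is uniformly consistent, even for two models and finite ergodic Markov chains. This excludes the usual flat validation window and every other profile of bounded support. Finally, over all weights on $m$ validation points and all rules, the best worst-case excess risk for $N$ models is of exact order $\sqrt{(\ln N/m)\ln(m/\ln N)}$.
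\end{abstract}

\maketitle

\section{Introduction}
Forecasting models are commonly chosen out of sample: each candidate is scored by its average error on the most recent observations, and the winner forecasts the next one (Tashman \cite{Tashman}). For independent data this method satisfies oracle inequalities and adapts to noise conditions (Blanchard and Massart \cite{BM}). Garnier, Langhendries and Rynkiewicz \cite{GLR} extended these guarantees to uniformly ergodic Markov chains. Their bounds grow with the mixing time, and they concern the stationary risk, that is, the error on an independent copy of the process. Later work, such as Ziemann et al.\ \cite{ZTPM} and Ab\'el\`es et al.\ \cite{ACN}, also assumes mixing and studies the stationary risk.

The forecast that is actually issued, however, is made at the end of the validation set and depends on it. Its risk can exceed the risk of every candidate (section \ref{sec:examples}). Moreover, cycles as long as the validation set are common, and they leave no useful mixing bound. Practitioners often replace the flat average by a weighted one (Bates and Granger \cite{BG}, Stock and Watson \cite{SW}, Raftery et al.\ \cite{RKE}). This leads to the question of this paper: \emph{for which weights does out-of-sample selection forecast as well as the best model, whatever the dependence?}

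The answer is that the weights must be proportional to the probabilities that some Markov chain is back at its starting state, in other words to a renewal sequence. This auxiliary chain is unrelated to the data. Our main result, theorem \ref{thm:main}, is a dichotomy for weights $K(s/w)$, where $s$ is the lag and $w$ a bandwidth. If $K$ is a renewal profile, the worst-case excess risk over all stationary processes is of order $\sqrt{\ln N/w}$. Otherwise it does not tend to zero, whatever function of the scores is used to select the model. Exponential and power-law weights $(1+x)^{-a}$, $a>1$, are on the good side. Flat, triangular and Gaussian weights are not. We also find the exact price of a validation set of finite length (theorem \ref{thm:finite}).

The closest results come from online learning. For geometric weights our upper bound is essentially a known bound on discounted regret (Chernov and Zhdanov \cite{CZ}; see also \cite{CBL,KP}). Zapechelnyuk \cite{Zap} and Schneider and Vodrahalli \cite{SV} showed that flat sliding windows can fail. The latter authors rule out all symmetric rules, and they obtain the rate $\sqrt{\ln N/m}$ by averaging over the starting point of the window. Han et al.\ \cite{HJW} use such an average to predict stationary Markov chains without a spectral gap. We know of no earlier characterization of the admissible weights, and of no lower bound specific to weighted scores that covers all weights.

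Two classical ideas enter the proofs. The convexity argument for sufficiency is the one behind the multipliers of Zames and Falb \cite{ZF}; see Cheung and Piliouras \cite{CP} for the link between passivity and regret. For necessity, we show that validity forces a maximum principle. We then pass to positive resolvents, as in the potential theory of Hunt \cite{Hunt} and the theory of completely positive kernels of Cl\'ement and Nohel \cite{CN}.

Section \ref{sec:model} sets up the model. Sections \ref{sec:upper} and \ref{sec:noise} prove oracle inequalities for renewal weights. Section \ref{sec:converse} contains the characterization, and section \ref{sec:finite} treats finite validation sets. The longer proofs are in the Appendix.

\section{The model}\label{sec:model}
\subsection{The observed process and the losses}
Let $(Y_t)_{t\in\mathbb Z}$ be a stationary process and $L$ a loss function with values in $[0,1]$. We have $N\geq2$ measurable forecasting procedures $G_1,\dots,G_N$, each using the last $n$ observations. A procedure may be a fixed prediction function. It may also be an arbitrary learning algorithm, fitted on these $n$ observations and then asked to predict, as in rolling-origin evaluation. Set
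\[
Z_t(k)=L\big(G_k(Y_{t-n},\dots,Y_{t-1}),Y_t\big),\qquad \LL_k=\E Z_t(k).
\]
The loss vectors $Z_t\in[0,1]^N$ form a stationary sequence. Nothing else is assumed in section \ref{sec:upper}.

For lower bounds we use a much smaller class. A \emph{finite Markov instance} is a sequence $Z_t=z(Y_t)$, where $(Y_t)$ is a stationary, irreducible, aperiodic Markov chain on a finite set. Such a chain is uniformly ergodic. Any function $z$ with values in $[0,1]^N$ is allowed: take $G_k\equiv k$ and $L(k,y)=z_k(y)$.

\subsection{Validation schemes and forecast risk}
\begin{dfntn}
A \emph{scheme} $(u,\rho)$ consists of weights and a rule.
\begin{itemize}
\item The \emph{weights} $(u_s)_{s\geq1}$ are nonnegative, summable and not all zero. With $\kappa_s=u_s/\sum_{j\geq1}u_j$, the vector of validation scores at time $t$ is
\[
\hat L_t=\sum_{s\geq1}\kappa_sZ_{t-s}.
\]
\item The \emph{rule} $\rho$ is any measurable map from $[0,1]^N$ to the probability vectors on $\{1,\dots,N\}$. The forecast of $Y_t$ is made by a model drawn from $\rho(\hat L_t)$.
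\end{itemize}
The \emph{forecast risk} is $R=\E\langle\rho(\hat L_t),Z_t\rangle$, and the \emph{excess risk} is $R-\min_k\LL_k$. The scheme is \emph{$\eps$-valid} if its excess risk is at most $\eps$ on every finite Markov instance.
\end{dfntn}
Let $\Delta_N(u)$ be the infimum over all rules of the supremum of the excess risk over all stationary sequences in $[0,1]^N$. Let $\Delta^\circ_N(u)\leq\Delta_N(u)$ be the same quantity with the supremum restricted to finite Markov instances.

The ordinary hold-out has $u_s=\mathbf 1_{s\leq m}$ and selects the smallest score. Our upper bounds use its softened version, the \emph{Gibbs rule} with parameter $\eta>0$:
\begin{equation}\label{eq:gibbs}
\rho_t(k)\propto\exp\Big(-\eta\sum_{s\geq1}u_sZ_{t-s}(k)\Big).
\end{equation}
We write $x_+=\max(x,0)$, $x_-=\max(-x,0)$ and $\bar\kappa(r)=\sum_{s>r}\kappa_s$. Convolution is denoted by $*$.

\subsection{Two examples}\label{sec:examples}
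Both examples use the misclassification loss. The first shows why the rule must be softened. Let the $Y_t$ be independent fair bits, viewed in the alphabet $\{0,1,2\}$, and consider the one-lag predictors
\[
g_1(0)=2,\quad g_1(1)=0,\qquad g_2(0)=1,\quad g_2(1)=2.
\]
Each has risk $3/4$, and $Z_t(1)-Z_t(2)=Y_t-Y_{t-1}$. The two sums of errors over the last $m$ steps therefore differ by $Y_{t-1}-Y_{t-m-1}$. When this is not zero, the winner predicts $2$ and is wrong. With ties broken at random, the ordinary hold-out has forecast risk $7/8$ for every $m$.

The second example, in the spirit of \cite{SV}, shows that softening is not enough. Let $Y_t=Y_0+t$ modulo $P=m+j$, with $Y_0$ uniform and $P$ a multiple of $N$. Cut the cycle into $N$ equal arcs, and let model $k$ be wrong exactly on arc $k$. Its number of errors over the last $m$ steps is $P/N$ minus its number of errors over the \emph{next} $j$ steps. If $\eta m\to\infty$, we can choose $j=o(m)$ with $\eta j\to\infty$. The Gibbs rule on the flat window is then wrong with probability tending to $1$, although every model has risk $1/N$.

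\subsection{Renewal sequences}
Given summable $u_s\geq0$, put $u_0=1$ and define real numbers $f_1,f_2,\dots$ recursively by
\begin{equation}\label{eq:renewal}
u_s=\sum_{j=1}^sf_ju_{s-j},\qquad s\geq1.
\end{equation}
\begin{dfntn}
The sequence $u$ is a \emph{renewal sequence} if all the $f_j$ are nonnegative. Its \emph{mass} is $M=\sum_{s\geq0}u_s$.
\end{dfntn}
Summing \eqref{eq:renewal} then gives $\sum_jf_j=1-1/M$. These are the sequences $u_s=\PP(\xi_s=a\mid\xi_0=a)$, where $a$ is a transient state of a Markov chain $\xi$ and $f$ is the law of the first return time. The geometric sequence $u_s=(1-1/M)^s$ has $f_1=1-1/M$. Every positive, summable, log-convex sequence with $u_0=1$ is a renewal sequence (Kaluza \cite{Kaluza}). Seasonal weights are obtained by charging, say, $f_1$ and $f_{12}$.

\begin{dfntn}
A \emph{profile} is a right-continuous function $K:[0,\infty)\to[0,\infty)$ with integral $1$ that lies below a bounded, nonincreasing, integrable function. Its weights at bandwidth $w$ are $u^{(w)}_s=K(s/w)$. It is a \emph{renewal profile} if $K(0)>0$ and $(K(sh)/K(0))_{s\geq0}$ is a renewal sequence for every $h>0$.
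\end{dfntn}
We will use two published results. Recall that a Bernstein function has the form
\begin{equation}\label{eq:bernstein}
\phi(\theta)=a+b\theta+\int_{(0,\infty)}(1-e^{-\theta x})\,\nu(dx),\qquad a,b\geq0,\quad\int\min(1,x)\,\nu(dx)<\infty.
\end{equation}
\begin{itemize}
\item[(F1)] A finite pointwise limit on $(0,\infty)$ of Bernstein functions is a Bernstein function, and $\phi(\theta)/\theta\to b$ as $\theta\to\infty$ (\cite[Chapter 3]{SSV}).
\item[(F2)] If $a>0$ and $b=1$ in \eqref{eq:bernstein}, then $1/\phi$ is the Laplace transform of a continuous function $p$ with $p(0)=1$, such that $(p(sh))_{s\geq0}$ satisfies \eqref{eq:renewal} with nonnegative $f_j$ for every $h>0$ (Kingman \cite[Chapters 2 and 3]{Kingman}).
\end{itemize}

\section{Oracle inequalities for renewal weights}\label{sec:upper}
In this section and the next, $u$ is a renewal sequence of mass $M>1$. We use its first $m$ terms as weights, where $1\leq m\leq\infty$ and $u_1,\dots,u_m$ are not all zero. Put
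\[
\eps_m=\frac1M\sum_{s>m}u_s,\qquad A_t=\sum_{s=1}^mu_sZ_{t-s},\qquad S_t=A_t+Z_t,
\]
and let $\rho_t(k)\propto e^{-\eta A_t(k)}$.

\subsection{A bound for the mix loss}
Define
\[
\Phi(x)=-\frac1\eta\ln\Big(\frac1N\sum_ke^{-\eta x_k}\Big),\qquad
\Lambda_t=-\frac1\eta\ln\sum_k\rho_t(k)e^{-\eta Z_t(k)}=\Phi(S_t)-\Phi(A_t).
\]
The function $\Phi$ is concave and nondecreasing in each coordinate. It vanishes at $0$, commutes with the addition of a constant, and satisfies
\begin{equation}\label{eq:phi}
\min_kx_k\leq\Phi(x)\leq\min_kx_k+\frac{\ln N}\eta.
\end{equation}
\begin{prpstn}\label{prop:mix}
For every stationary process and every $\eta>0$,
\[
\E\Lambda_t\leq\frac1M\,\E\min_kS_t(k)+\frac{\ln N}{\eta M}+\eps_m\leq\min_k\LL_k+\frac{\ln N}{\eta M}+\eps_m.
\]
\end{prpstn}
\subsection*{Proof}
Let $v_s=u_s\mathbf 1_{0\leq s\leq m}$, whose sum is $M'=M(1-\eps_m)$. By \eqref{eq:renewal}, $(f*v)_s=u_s$ for $1\leq s\leq m$. The remaining terms of $f*v$ are nonnegative, and their sum is $(1-1/M)M'-(M'-1)=\eps_m$. Hence, in each coordinate,
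\[
\sum_{j\geq1}f_jS_{t-j}=\sum_{s\geq1}(f*v)_sZ_{t-s}\leq A_t+\eps_m.
\]
We apply Jensen's inequality, giving the missing mass $1/M$ to the point $0$:
\begin{equation}\label{eq:pathwise}
\Lambda_t=\Phi(S_t)-\Phi(A_t)\leq\Phi(S_t)-\sum_{j\geq1}f_j\Phi(S_{t-j})+\eps_m.
\end{equation}
By stationarity, the right side has expectation $\E\Phi(S_t)/M+\eps_m$. We conclude with \eqref{eq:phi} and $\E S_t(k)=M'\LL_k\leq M\LL_k$. $\blacksquare$

\subsection{Generalization bound and oracle inequality}
\begin{thrm}\label{thm:oracle}
Take $\eta=\sqrt{8\ln N/M}$. For every stationary process,
\begin{align}
R&\leq\min_k\LL_k+\sqrt{\frac{\ln N}{2M}}+\eps_m,\label{eq:oracle}\\
R&\leq\E\min_k\hat L_t(k)+\sqrt{\frac{\ln N}{2M}}+\frac1M+\eps_m.\label{eq:gen}
\end{align}
\end{thrm}
\subsection*{Proof}
Hoeffding's lemma gives $\langle\rho_t,Z_t\rangle\leq\Lambda_t+\eta/8$. Apply proposition \ref{prop:mix}. For \eqref{eq:gen}, note that $S_t(k)\leq M\hat L_t(k)+1$. $\blacksquare$

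By \eqref{eq:gen}, the best validation score underestimates the forecast risk, on average, by no more than it would for independent data.

\begin{rmrk}
If the forecasts lie in a convex set and $a\mapsto e^{-\eta L(a,y)}$ is concave, the $\rho_t$-average of the forecasts has loss at most $\Lambda_t$. Its excess risk is then at most $\ln N/(\eta M)+\eps_m$. This covers the squared loss on bounded data.
\end{rmrk}
\begin{rmrk}
In \cite{GLR} the models are fitted only once, on the first $n$ states of a uniformly ergodic chain. Suppose validation starts $b$ steps later. Given the learning set, the law of the rest of the path is within $d(b)$ of the stationary law, where $d(b)$ is the worst-case total variation distance to equilibrium after $b$ steps. So \eqref{eq:oracle} holds for every realization of the learning set, with the single extra term $d(b)$.
\end{rmrk}

\section{Fast rate under noise conditions}\label{sec:noise}
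Let $(Y_t)$ be a stationary Markov chain of order at most $p$ on a countable set. It need not be ergodic. Let $L$ be the misclassification loss. For a function $g$ of the last $p$ observations, write $\LL(g)$ for its risk, and let $g^*$ predict a most likely next state. We use the usual noise assumption.

\medskip\noindent\textbf{Assumption (H).} There is a nondecreasing function $\omega$ on $[0,\infty)$, with $\omega(1)\geq1$ and $\omega(x)/\sqrt x$ nonincreasing, such that $\PP(g\neq g^*)\leq\omega^2(\LL(g)-\LL(g^*))$ for every such $g$.

\medskip\noindent Let $\tau^*$ be the positive solution of $\omega(\tau)=\tau\sqrt{M/\ln N}$.
\begin{thrm}\label{thm:noise}
Assume (H), let $0<\theta<1$, and take $\eta=\theta\ln N/(2M\tau^*)$. Then
\[
R-\LL(g^*)\leq(1+\theta)\Big(\min_k\LL_k-\LL(g^*)+\frac{3\tau^*}\theta+\eps_m\Big).
\]
\end{thrm}
The proof is in the Appendix. It combines proposition \ref{prop:mix} with a second-order bound, as Koolen et al.\ \cite{KGE} do for regret.
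\begin{rmrk}
Under the Mammen--Tsybakov condition $\omega(x)=(x/h)^{\alpha/2}$ with $h\leq1$, we have $\tau^*=(\ln N/(Mh^\alpha))^{1/(2-\alpha)}$. This is the rate for $M$ independent observations. Geometric weights with $M=m/\ln m$ have $\eps_m\leq1/m$. Neither a mixing time nor a spectral gap appears. Unlike the selection rule of \cite{GLR}, however, our rule has a parameter that depends on $\omega$.
\end{rmrk}

\section{Renewal weights are necessary}\label{sec:converse}
\subsection{An exact dichotomy for the logarithmic loss}
Take $\eta=1$, and let $Z_t(k)\geq0$ be the logarithmic loss of a probabilistic forecast. Then \eqref{eq:gibbs} is Bayesian model averaging in which the likelihood at lag $s$ is raised to the power $u_s$, and $\Lambda_t$ is the logarithmic loss of the mixture. Here the characterization needs no asymptotics.
\begin{thrm}\label{thm:log}
Let $(u_s)_{s\geq1}$ be any weights, and set $u_0=1$. Consider the supremum of $\E\Lambda_t-\min_k\LL_k$ over all bounded, nonnegative, stationary loss sequences. It is at most $\ln N/M$ if $u$ is a renewal sequence of mass $M$. Otherwise it is infinite, even over losses that are functions of a finite, irreducible, aperiodic Markov chain.
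\end{thrm}
The proof is in the Appendix.

\subsection{A maximum principle}
We return to losses in $[0,1]$ and allow any rule. Constant losses form a Markov instance with one state, so an $\eps$-valid scheme satisfies
\begin{equation}\label{eq:const}
\langle\rho(x),x\rangle\leq\min_kx_k+\eps\qquad\text{for all }x\in[0,1]^N.
\end{equation}
Thus the rule nearly minimizes the scores. The next result, proved in the Appendix, eliminates the rule and leaves a constraint on the weights alone.
\begin{prpstn}\label{prop:max}
Let $(u,\rho)$ be $\eps$-valid. Let $D_0,\dots,D_{T-1}\in[-\frac12,\frac12]$, set $D_t=0$ for $t<0$, and put $V_t=\sum_{s\geq1}\kappa_sD_{t-s}$. Suppose that $\lambda>0$, $\xi\geq0$ and
\[
D_t+\lambda V_t\geq-\xi\qquad\text{for }0\leq t<T.
\]
Then, for every integer $Q\geq0$,
\[
\lambda\sum_{t=0}^{T-1}(V_t)_-\leq\eps(T+Q)+T\big(\xi+\lambda\eps+\lambda\bar\kappa(Q)\big).
\]
\end{prpstn}
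Here $D_t$ is the loss difference between two models and $V_t$ is their score difference. If $V_t$ were often negative, the scheme would choose the first model exactly when that model is about to do worse.

Independent data impose a second constraint. Call \emph{median lag} the smallest $b$ with $\kappa_1+\dots+\kappa_b\geq1/2$.
\begin{prpstn}\label{prop:iid}
There is a universal constant $c_0>0$ such that every $\eps$-valid scheme with median lag $b$ has $\eps\geq c_0\min(1,\sqrt{\ln N/b})$.
\end{prpstn}
This is also proved in the Appendix.

\subsection{The characterization}
\begin{thrm}\label{thm:main}
Let $K$ be a profile.
\begin{enumerate}
\item[(i)] If $K$ is a renewal profile, there are constants $c,C>0$, depending only on $K$, such that for all large $w$ and all $N\geq2$,
\[
c\min\Big(1,\sqrt{\frac{\ln N}w}\Big)\leq\Delta_N^\circ(u^{(w)})\leq\Delta_N(u^{(w)})\leq C\sqrt{\frac{\ln N}w}.
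\]
\item[(ii)] If $K$ is not a renewal profile, then
\[
\liminf_{w\to\infty}\ \inf_{N\geq2}\Delta_N^\circ(u^{(w)})>0.
\]
\end{enumerate}
\end{thrm}
The proof is in the Appendix. No intermediate behaviour is possible. A profile that is uniformly consistent for two models on finite ergodic chains has the optimal rate for any number of models on all stationary processes.
\begin{rmrk}
A renewal sequence satisfies $u_s\geq u_1^s$. So a renewal profile satisfies $K(x)/K(0)\geq(K(x/s)/K(0))^s$ for all integers $s\geq1$. It is therefore positive everywhere, and it cannot have zero slope at the origin. Every profile of bounded support falls under (ii), and so do the Gaussian and Cauchy profiles. All positive log-convex profiles fall under (i).
\end{rmrk}
\begin{rmrk}
The lower bounds use real-valued losses, since they cover arbitrary rules. With binary losses, an artificial rule could decode the whole past from the digits of a score.
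\end{rmrk}

\section{The optimal rate on a finite validation set}\label{sec:finite}
With $m$ validation points, the weights must vanish beyond lag $m$. By theorem \ref{thm:main}, no fixed profile stretched over this window is uniformly consistent. The next proposition quantifies this for arbitrary weights.
\begin{prpstn}\label{prop:median}
If $u_s=0$ for $s>m$ and $(u,\rho)$ is $\eps$-valid with $0<\eps\leq10^{-8}$, then the median lag is at most $25m/\ln(1/\eps)$.
\end{prpstn}
The proof is in the Appendix. A valid scheme must therefore put half of its weight on a small recent part of the window. Combining this with proposition \ref{prop:iid} gives the exact rate.
\begin{thrm}\label{thm:finite}
Let $N\geq2$ and $x=m/\ln N\geq e$. There is a universal constant $c>0$ such that, with infima over all weights vanishing beyond lag $m$,
\[
c\sqrt{\frac{\ln x}x}\leq\inf_u\Delta_N^\circ(u)\leq\inf_u\Delta_N(u)\leq2\sqrt{\frac{\ln x}x}.
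\]
The upper bound is attained by the Gibbs rule with truncated geometric weights.
\end{thrm}
\subsection*{Proof}
Take $M=m/\ln x$, which exceeds $1$, and $u_s=(1-1/M)^s$. Then $\eps_m\leq e^{-m/M}=1/x$. By \eqref{eq:oracle}, the excess risk is at most $\sqrt{\ln x/(2x)}+1/x\leq2\sqrt{\ln x/x}$.

For the lower bound, consider an $\eps$-valid scheme. Proposition \ref{prop:iid} shows that $\eps>0$. If $\eps>\min(10^{-8},x^{-1/4})$, the bound holds for a small enough $c$. Otherwise, proposition \ref{prop:median} gives a median lag $b\leq100m/\ln x$. Proposition \ref{prop:iid} then gives $\eps\geq(c_0/10)\sqrt{\ln x/x}$. $\blacksquare$

\begin{rmrk}
The algorithm of \cite{SV} attains the order $\sqrt{1/x}$, but it combines the scores of all $m$ window lengths. The factor $\sqrt{\ln x}$ is thus the exact price of summarizing each model by one weighted average of its errors.
\end{rmrk}

\section{Appendix}
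\subsection{Proof of theorem \ref{thm:noise}}
Write $\tau=\tau^*$. The claim is trivial if $\tau>1$, so let $\tau\leq1$. Put $\beta=\omega^2(\tau)/\tau$. Then $\beta\geq1$ and $\eta=\theta/(2\beta)\leq1$.

For a context $y$ of $p$ observations and a forecast $a$, let
\[
r(y,a)=\PP(Y_t=g^*(y)\mid y)-\PP(Y_t=a\mid y)\geq0,\qquad
\zeta(y)=\sup_a\big(\mathbf 1_{a\neq g^*(y)}-\beta r(y,a)\big).
\]
For every $z\geq0$ we have $\omega^2(z)-\beta z\leq\omega^2(\tau)$. Indeed, $\omega(z)\leq\omega(\tau)$ if $z\leq\tau$, and $\omega^2(z)\leq\beta z$ if $z>\tau$. Applying (H) to functions $g$ that nearly attain the supremum in $\zeta$ gives $\E\zeta\leq\omega^2(\tau)=\beta\tau$.

Let $\hat Y_t$ be the randomized forecast, $y_t$ the current context, and $\ell=R-\LL(g^*)$. By the Markov property, $\ell=\E r(y_t,\hat Y_t)$, although $\hat Y_t$ may depend on the whole past. Let $\sigma_t^2$ be the variance of $Z_t(k)$ when $k$ has law $\rho_t$. It is at most the mean square of $Z_t(k)-L(g^*(y_t),Y_t)$, so
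\[
\E\sigma_t^2\leq\PP\big(\hat Y_t\neq g^*(y_t)\big)\leq\E\zeta+\beta\ell\leq\beta(\tau+\ell).
\]
Since $e^z\leq1+z+z^2$ for $z\leq1$, we have $\langle\rho_t,Z_t\rangle\leq\Lambda_t+\eta\sigma_t^2$. Proposition \ref{prop:mix} now yields
\[
\ell\leq\min_k\LL_k-\LL(g^*)+\frac{2\tau}\theta+\eps_m+\frac\theta2(\tau+\ell).
\]
We conclude with $(1-\theta/2)^{-1}\leq1+\theta$ and $2/\theta+\theta/2\leq3/\theta$. $\blacksquare$

\subsection{A cyclic Markov chain}
The following construction turns a finite signal into a Markov instance. Let $D_0,\dots,D_{T-1}$ be real numbers with $|D_t|\leq c$, and set $D_t=0$ for $t<0$. Let $Q\geq0$ be an integer and $P=T+Q$. On $\{0,\dots,P-1\}$, define $d(i)=D_i$ for $i<T$ and $d(i)=0$ otherwise.

Let $(Y_t)$ be the stationary chain that moves from $i$ to $i+1$ modulo $P$ with probability $1-\delta$, and is redrawn uniformly with probability $\delta>0$. It is irreducible and aperiodic, and its stationary law is uniform.
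\begin{lmm}\label{lem:cycle}
For any weights $u$ and any $0\leq i<T$,
\[
\limsup_{\delta\to0}\ \E\Big(\Big|\sum_{s\geq1}u_sd(Y_{-s})-\sum_{s\geq1}u_sD_{i-s}\Big|\ \Big|\ Y_0=i\Big)\leq c\sum_{s>Q}u_s.
\]
\end{lmm}
\subsection*{Proof}
Both moves preserve the uniform law, so $Y_0$ is independent of the times at which the chain is redrawn. With probability at least $1-s\delta$ it is not redrawn in the last $s$ steps, and then $Y_{-s}=i-s$ modulo $P$. In that case $d(Y_{-s})=D_{i-s}$ if $s\leq Q$, and $|d(Y_{-s})-D_{i-s}|\leq c$ for every $s$. The expectation is therefore at most
\[
c\sum_{s>Q}u_s+2c\sum_su_s\min(1,s\delta).
\]
The last sum tends to $0$ with $\delta$. $\blacksquare$

\subsection{Proof of theorem \ref{thm:log}}
For renewal weights, apply proposition \ref{prop:mix} with $m=\infty$. Its proof uses the bound $Z_t\leq1$ only for the truncated terms, and there are none.

Otherwise, let $J$ be the first index with $f_J<0$. Put $T=J+1$, $D_0=1$, and $D_t=-f_t$ for $1\leq t\leq J$. Let $c=\max|D_t|$ and $a_t=\sum_{s\geq1}u_sD_{t-s}$. By \eqref{eq:renewal}, $a_0=0$ and $a_t=f_t$ for $1\leq t\leq J$. With $H(a,D)=a_--(a+D)_-$, it follows that
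\[
\sum_{t=0}^JH(a_t,D_t)=|f_J|>0.
\]
The function $H$ is $2$-Lipschitz in $a$, and it vanishes when $D=0$. Consider the cyclic chain and put $a'=\sum_su_sd(Y_{-s})$. By lemma \ref{lem:cycle}, we can fix $Q$ large and then $\delta$ small so that $h=\E H(a',d(Y_0))>0$.

For $B>0$, take $Z_t(1)=B(c+d(Y_t))$ and $Z_t(k)=Bc$ for $k\geq2$. By \eqref{eq:phi},
\[
\Lambda_0-Z_0(2)\geq BH(a',d(Y_0))-\ln N.
\]
Hence $\E\Lambda_0-\min_k\LL_k\geq Bh-\ln N$, which is unbounded as $B\to\infty$. $\blacksquare$

\subsection{Proof of proposition \ref{prop:max}}
For $|x|\leq1/2$, let $\pi(x)$ be the probability that the rule selects model $1$ when the scores are $(\frac12+x,\frac12,\dots,\frac12)$. By \eqref{eq:const},
\begin{equation}\label{eq:pi}
-x\pi(x)\geq x_--\eps.
\end{equation}
Consider the cyclic chain, with $Z_t(1)=\frac12+d(Y_t)$ and $Z_t(k)=\frac12$ for $k\geq2$. Put $V'=\sum_s\kappa_sd(Y_{-s})$. Comparing the scheme with model $2$ gives
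\begin{equation}\label{eq:valid}
\E\big(d(Y_0)\pi(V')\big)\leq\eps.
\end{equation}
On the event $Y_0=i$ with $i<T$, the hypothesis and \eqref{eq:pi} give
\begin{align*}
D_i\pi(V')&\geq-\xi-\lambda V_i\pi(V')\\
&\geq-\xi-\lambda V'\pi(V')-\lambda|V'-V_i|\\
&\geq-\xi+\lambda(V_i)_--\lambda\eps-2\lambda|V'-V_i|.
\end{align*}
The other values of $Y_0$ contribute zero to \eqref{eq:valid}, and each state has probability $1/(T+Q)$. Sum over $i$, let $\delta\to0$, and apply lemma \ref{lem:cycle} with weights $\kappa$ and $c=1/2$. This gives
\[
\eps(T+Q)\geq\lambda\sum_{i<T}(V_i)_--T\big(\xi+\lambda\eps+\lambda\bar\kappa(Q)\big).\quad\blacksquare
\]

\subsection{Proof of proposition \ref{prop:iid}}
We use a grouping argument for Rademacher sums, as in Montgomery-Smith \cite{MS}. Put
\[
j=\min\big(b,\max(1,\lfloor\tfrac13\ln N\rfloor)\big),\qquad\mu=\frac1{16}\sqrt{\frac j{2b}}.
\]
Let $Z_t(1)=\frac12-\mu$, and let the $Z_t(k)$, $k\geq2$, be independent fair bits. This is a finite Markov instance. Its excess risk is $\mu\,\E(1-\rho_1(\hat L_t))$, where $\rho_1$ is the probability given to model $1$.

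For $k\geq2$, write $\hat L_t(k)=\frac12-\frac12\sum_s\kappa_s\sigma_s$ with independent signs $\sigma_s$. Split $\{1,\dots,b\}$ into $j$ groups of size at most $2b/j$. For a group $I$, the sum $W_I=\sum_{s\in I}\kappa_s\sigma_s$ is symmetric, and $\E W_I^4\leq3(\E W_I^2)^2$. The Paley--Zygmund and Cauchy--Schwarz inequalities show that, with probability at least $3/32$,
\[
W_I\geq\frac12\sqrt{\E W_I^2}\geq\frac12\sqrt{\frac j{2b}}\sum_{s\in I}\kappa_s.
\]
The sum over lags $s>b$ is nonnegative with probability at least $1/2$. By independence and the choice of $j$,
\[
\PP\big(\hat L_t(k)\leq\tfrac12-2\mu\big)\geq\frac12\Big(\frac3{32}\Big)^j\geq\frac3{64(N-1)}.
\]
So with probability at least $q=1-e^{-3/64}$, some model has a score at least $\mu$ below that of model $1$. On this event, \eqref{eq:const} gives $\rho_1(\hat L_t)\leq\eps/\mu$. Hence $\eps\geq q(\mu-\eps)$, that is, $\eps\geq q\mu/(1+q)$. Since $j\geq\min(b,\frac16\ln N)$, the result follows. $\blacksquare$

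\subsection{Proof of theorem \ref{thm:main}}
A profile is bounded and right-continuous, hence locally Riemann integrable, and its tails are controlled by a nonincreasing integrable function. Therefore $w^{-1}\sum_sK(s/w)\to1$, and the probability measures $\sum_s\kappa^{(w)}_s\delta_{s/w}$ converge weakly to $K(x)\,dx$.

For (i), the sequence $u^{(w)}/K(0)$ is a renewal sequence with mass asymptotic to $w/K(0)$. The upper bound is \eqref{eq:oracle} with $m=\infty$. By weak convergence the median lag is $O(w)$, so the lower bound follows from proposition \ref{prop:iid}.

For (ii), suppose that along some sequence $w\to\infty$ there are $\eps_w$-valid schemes with weights $u^{(w)}$ and $\eps_w\to0$. The number of models may vary with $w$. We show that $K$ is a renewal profile.

\medskip\noindent\emph{Step 1: the resolvents are nonnegative.}
Fix $\lambda>0$ and define
\[
r=\sum_{j\geq1}(-\lambda)^{j-1}K^{*j},\qquad\text{so that}\qquad r+\lambda K*r=K.
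\]
The series converges locally uniformly, because $K^{*j}(x)\leq\|K\|_\infty^jx^{j-1}/(j-1)!$.

Let $\varphi\geq0$ be continuous with compact support in $(0,\infty)$. Set $V=r*\varphi$ and $D=\varphi-\lambda V$. Both are continuous on $\mathbb R$ and vanish on $(-\infty,0]$. They satisfy
\[
K*D=V,\qquad D+\lambda V=\varphi\geq0.
\]
Fix $T,Q>0$, and multiply $\varphi$ by a positive constant so that $|D|\leq1/2$ on $[0,T]$.

We apply proposition \ref{prop:max} to $D_t=D(t/w)$, $0\leq t<\lfloor wT\rfloor$, with $\lfloor wQ\rfloor$ in place of $Q$. The functions $x\mapsto D(y-x)$ on $[0,\infty)$, for $y\leq T$, are uniformly bounded and equicontinuous. Weak convergence is uniform over such a family, so $V_t=V(t/w)+o(1)$ uniformly in $t$. The hypothesis of the proposition thus holds with $\xi=o(1)$. Dividing its conclusion by $\lambda w$ and letting $w\to\infty$, we obtain
\[
\int_0^TV_-(x)\,dx\leq T\int_Q^\infty K(x)\,dx.
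\]
Now let $Q\to\infty$. Since $T$ is arbitrary, $r*\varphi\geq0$ everywhere. Letting $\varphi$ run through an approximate identity gives $r\geq0$ almost everywhere.

\medskip\noindent\emph{Step 2: identification of $K$.}
Since $r\geq0$, we also have $r\leq K$, so $r$ is integrable. Write $\tilde r$ and $\tilde K$ for the Laplace transforms. Then $\tilde r=\tilde K/(1+\lambda\tilde K)$ and $\tilde K(0)=1$, so
\[
\frac\lambda{1+\lambda\tilde K(\theta)}=\lambda-\lambda^2\tilde r(\theta)
=\frac\lambda{1+\lambda}+\lambda^2\int_0^\infty(1-e^{-\theta x})r(x)\,dx.
\]
This is a Bernstein function for every $\lambda>0$. Let $\lambda\to\infty$. By (F1), $\phi=1/\tilde K$ is a Bernstein function, and its constant term is $a=1$.

Since $K$ is bounded and right-continuous, $\theta\tilde K(\theta)\to K(0)$ as $\theta\to\infty$. Also $\phi(\theta)/\theta\to b$. The product of these two expressions is $1$, so $bK(0)=1$. In particular $K(0)>0$, and $K(0)\phi$ is a Bernstein function with linear coefficient $1$.

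By (F2), $K/K(0)$ has the same Laplace transform as a continuous function $p$ whose samples $(p(sh))_{s\geq0}$ satisfy \eqref{eq:renewal} with nonnegative $f_j$. The two functions agree almost everywhere, and hence everywhere by right-continuity. So $K$ is a renewal profile. $\blacksquare$

\subsection{Proof of proposition \ref{prop:median}}
Let $b$ be the median lag and $a=\lceil\sqrt\eps\,m\rceil\leq m$. Let $F$ be the uniform probability on $\{0,\dots,a-1\}$. All sequences below vanish at negative indices.

\medskip\noindent\emph{Step 1: an almost nonnegative resolvent.}
Define $D$ and $V$ recursively by
\[
V=\kappa*D,\qquad D_t=\tfrac14\mathbf 1_{0\leq t<a}-\tfrac12V_t.
\]
By induction, $|D_t|\leq1/2$. The sequence $r=(4/a)V$ satisfies
\begin{equation}\label{eq:res}
r+\tfrac12\kappa*r=\kappa*F.
\end{equation}
Apply proposition \ref{prop:max} with $\lambda=1/2$, $\xi=0$, $T=3m$ and $Q=m$. Since $\bar\kappa(m)=0$, we get
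\[
\gamma:=\sum_{t<3m}(r_t)_-\leq\frac{44\,\eps m}a\leq44\sqrt\eps\leq\frac1{36}.
\]

Put $g_t=(r_t)_+\mathbf 1_{t<2m}$. The sequence $\kappa*F$ vanishes for $t\geq2m$, and $g+\frac12\kappa*g$ vanishes for $t\geq3m$. So \eqref{eq:res} gives, at every index,
\begin{equation}\label{eq:sandwich}
\kappa*F\leq g+\tfrac12\kappa*g\leq\kappa*F+e.
\end{equation}
Here $e=e'+\frac12\kappa*e'$ with $e'_t=(r_t)_-\mathbf 1_{t<3m}$, so $e\geq0$ and $\sum_te_t=\frac32\gamma$.

\medskip\noindent\emph{Step 2: the weights cannot decay faster than geometrically.}
Summing the left inequality in \eqref{eq:sandwich} gives $\sum_tg_t\geq2/3$. The right inequality and the definition of $b$ give $\sum_{t<b}g_t\leq\frac12+\frac32\gamma$. Hence
\[
\sum_{t\geq b}g_t\geq\frac16-\frac32\gamma\geq\frac18.
\]
Put $l=b-a+1$. If $l\leq0$, then $b\leq a-1\leq\sqrt\eps\,m$. Since $\sqrt\eps\ln(1/\eps)\leq1$, the claim follows in this case.

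Suppose now that $l\geq1$. For an integer $t\geq0$, sum the right inequality in \eqref{eq:sandwich} over the indices larger than $t+b$. The term $\frac12\kappa*g$ contributes at least $\bar\kappa(t)/16$, and $\kappa*F$ contributes at most $\bar\kappa(t+l)$. Therefore
\[
\bar\kappa(t+l)\geq\frac1{16}\bar\kappa(t)-\frac32\gamma.
\]
Starting from $\bar\kappa(0)=1$, induction gives $\bar\kappa(jl)\geq16^{-j}-\frac85\gamma$ for all $j\geq0$.

Take $j=\lceil m/l\rceil$, for which $\bar\kappa(jl)=0$. Since $\eps\leq10^{-8}$,
\[
16^{-j}\leq\tfrac85\cdot44\sqrt\eps\leq\eps^{1/4}\leq10^{-2}.
\]
Thus $j\geq2$ and $j\geq\ln(1/\eps)/12$. It follows that $l\leq2m/j\leq24m/\ln(1/\eps)$. Finally,
\[
b=a-1+l\leq\sqrt\eps\,m+\frac{24m}{\ln(1/\eps)}\leq\frac{25m}{\ln(1/\eps)}.\quad\blacksquare
\]

\end{document}
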